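# An elementary proof of exact penalization of terminal constraints for exactly controllable linear systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gugat and Zuazua proved that for a well-posed, exactly controllable linear system in Hilbert space, the null control of minimal $L^2$-norm also solves a problem in which the end condition is replaced by a norm penalty with a sufficiently large parameter. We give a short proof of this theorem, with the same assumptions and the same bound for the parameter. Exactness follows from the triangle inequality and the non-negativity of a square, and existence and uniqueness follow from the parallelogram law. No optimality condition, multiplier, adjoint operator or weak compactness is used. The exactness argument also applies to powers $p\geqslant 1$ of an arbitrary norm, provided that each violation of the constraint can be removed by a correction of proportional size. In that setting it shows that the two problems are equivalent, but not that they have solutions.

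KEY WORDS: exact controllability; exact penalization; terminal constraint; optimal control; error bound; moment equations

## 1. INTRODUCTION

*Exact controllability* of a linear system means that any error in the terminal state can be removed by a control whose norm is at most proportional to that error. *Exact penalization* means that, for a finite penalty parameter, it never pays to violate the constraint. Gugat and Zuazua [1, Theorem 1] showed that the first property implies the second for the problem of $L^2$-norm minimal null control, and they gave an explicit bound for the parameter.

Their proof obtains solutions of both problems by weak compactness. It then assumes that the penalized solution misses the target, differentiates the objective function there, and tests the optimality condition with a suitable control to reach a contradiction. The same method is used in [2] for finite-time turnpike results. Dolgopolik [3] treats more general costs and convex control constraints by means of a theory of penalty functions in complete metric spaces and Robinson's error bound.

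Two classical approaches from optimization also apply. In convex problems, a norm penalty is exact once the parameter exceeds the norm of a Lagrange multiplier [4, 5]. For a Lipschitz objective function, Clarke's exact penalty principle [6, Proposition 2.4.3] yields exactness from an error bound for the constraint; see also [7, 8]. A finite-dimensional variant with a one-sided Lipschitz condition, and an application to discrete-time control, appear in [9].

In this paper, we prove the theorem of Gugat and Zuazua by comparing an arbitrary control directly with the optimal *value* of the constrained problem. We correct the control so that it reaches the target, and we bound the quadratic cost from below by its tangent at the minimal norm.

Both ingredients are known. The correction is the idea behind Clarke's principle, and it is used in [1, Theorem 5] for the $L^1$-cost, where no square appears. The tangent inequality is elementary convexity. Our contribution is the observation that together they give the quadratic theorem, with its constant, in one line of inequalities.

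### 1.1. A motivating example

Consider the scalar system $x'=u$ on $(0,1)$ with $x(0)=x_0\neq 0$, which is a rescaled form of the example in [1, Section 1.1]. Among the controls with $x(1)=0$, the least $L^2$-norm is $|x_0|$. We drop the end condition and minimize

$$\tfrac12\|u\|_{L^2(0,1)}^2+\gamma\,|x(1)|.$$

If $u$ misses the target by $r=|x(1)|>0$, then subtracting the constant $x(1)$ from $u$ gives a control that reaches it. Hence $|x_0|\leqslant\|u\|_{L^2(0,1)}+r$, so missing the target saves at most $r$ in the norm. The slope of $t\mapsto t^2/2$ on $[0,|x_0|]$ is at most $|x_0|$, so it saves at most $|x_0|\,r$ in the cost. The penalty is $\gamma r$, which exceeds this saving if $\gamma>|x_0|$. The general proof is the same.

### 1.2. Structure of the paper

Section 2 contains the theorem, its complete proof and a comparison with the other approaches. Section 3, which is not needed for that proof, carries the argument over to general norms and recovers three further theorems of [1].

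## 2. PENALIZATION BY THE STATE NORM IN HILBERT SPACE

Let $X$ and $U$ be Hilbert spaces and let $T>0$. In this section, $\|\cdot\|$ without an index is the norm of the control space $H=L^2(0,T;U)$.

### 2.1. Exact controllability

We consider the linear system

$$x'+Ax=Bu,\qquad x(0)=x_0. \tag{1}$$

As in [1], we assume that (1) is well posed: for $x_0\in X$ and $u\in H$ it has a unique solution in $C([0,T];X)$, which depends linearly and continuously on $(x_0,u)$. This holds if $-A$ generates a strongly continuous semigroup and $B$ is an admissible control operator [10, Chapter 4].

The system is *exactly controllable in time $T$ with constant $C_1>0$* if for all $x_0,x_1\in X$ there is $u\in H$ such that

$$x(T)=x_1,\qquad \|u\|\leqslant C_1\left(\|x_0\|_X+\|x_1\|_X\right). \tag{2}$$

### 2.2. Exactness of the penalization

Fix $x_0\in X$, and let $x_u$ denote the solution of (1) for the control $u$. The constrained problem and the penalized problem are

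$$\mathbf{EC}:\quad \min_{u\in H}\ \tfrac12\|u\|^2\quad\text{subject to}\quad x_u(T)=0,$$

$$\mathbf{EP}:\quad \min_{u\in H}\ J_\gamma(u),\qquad J_\gamma(u)=\tfrac12\|u\|^2+\gamma\,\|x_u(T)\|_X.$$

**Theorem 1** (Gugat and Zuazua [1])
*Assume that (1) is well posed and exactly controllable in time $T$ with constant $C_1$. Then **EC** has a unique solution $u_\kappa$. If*

$$\gamma>C_1^2\,\|x_0\|_X, \tag{3}$$

*then $u_\kappa$ is also the unique solution of **EP**. In particular, the solution of **EP** does not depend on $\gamma$ in this range.*

*Proof*
Let $F=\{w\in H: x_w(T)=0\}$ and $m=\inf_{w\in F}\|w\|$. By (2) with $x_1=0$, the set $F$ is nonempty and $m\leqslant C_1\|x_0\|_X$. Thus (3) gives $C_1m<\gamma$.

Let $u\notin F$ and $r=\|x_u(T)\|_X>0$. By (2), some control $v$ with $\|v\|\leqslant C_1r$ steers the state $0$ to $x_u(T)$. By linearity $u-v\in F$, so $m\leqslant\|u\|+C_1r$. Therefore

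$$\tfrac12m^2-\tfrac12\|u\|^2\ \leqslant\ m\,(m-\|u\|)\ \leqslant\ C_1m\,r\ <\ \gamma\,r, \tag{4}$$

where the first inequality is $(m-\|u\|)^2\geqslant0$. Hence $J_\gamma>\frac12m^2$ outside $F$. On $F$, the function $J_\gamma$ is the objective function of **EC**, whose infimum is $\frac12m^2$. So **EP** and **EC** have the same solutions.

It remains to recall why $F$ has exactly one element of norm $m$. For $w,z\in F$ we have $(w+z)/2\in F$, so the parallelogram law gives

$$\|w-z\|^2\leqslant2\|w\|^2+2\|z\|^2-4m^2. \tag{5}$$

Thus two elements of $F$ of norm $m$ coincide, and a sequence in $F$ whose norms tend to $m$ is a Cauchy sequence. Its limit has norm $m$, and lies in $F$ because $w\mapsto x_w(T)$ is continuous. □

*Remark 1*
The conclusion holds for every $\gamma>0$ with $\gamma\geqslant C_1\|u_\kappa\|$. Indeed, the first inequality in (4) is strict unless $\|u\|=m$, and in that case the left-hand side is $0<\gamma r$. A bound of this form, with strict inequality, appears in [2, (3.4)].

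*Remark 2*
The bound in (3) cannot be lowered in general. In Section 1.1, condition (2) holds with $C_1=1$, by means of constant controls. For $0<\gamma<|x_0|$, the constant control $u=-\gamma\operatorname{sign}x_0$ gives

$$J_\gamma(u)=\tfrac12x_0^2-\tfrac12\left(|x_0|-\gamma\right)^2<\tfrac12x_0^2=J_\gamma(u_\kappa).$$

### 2.3. What does the proof avoid?

In contrast to [1, 2], we never construct a solution of **EP** separately and never differentiate $J_\gamma$. The only limit in the proof is that of the Cauchy sequence after (5), and it serves only to show that **EC** has a solution.

The multiplier approach also starts from the existence of $u_\kappa$, but it takes further steps. Let $L:H\to X$ map a control to the terminal state that it generates from $0$. One shows that $u_\kappa$ is orthogonal to $\ker L$. One then writes $u_\kappa=L^*\lambda$, using the closed range theorem or the invertibility of the Gramian $LL^*$. Next, one derives the observability estimate $\|\lambda\|_X\leqslant C_1\|L^*\lambda\|$ from (2). Only then does one compare the values of $J_\gamma$. In our proof, the comparison (4) is made without any of these steps.

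Clarke's principle does not apply directly, because $\frac12\|u\|^2$ is not Lipschitz on $H$. One can restrict the problem to a ball that contains the competing controls and their corrections, but this requires a priori estimates, and the bound for $\gamma$ then depends on the radius. In (4), the cost is instead replaced by its minorant $m\|u\|-\frac12m^2$. This minorant has Lipschitz constant $m$ on all of $H$ and has the same infimum over $F$ as the cost. So no localization is needed, and the constant in (3) is preserved.

## 3. PENALIZATION FOR GENERAL NORMS

Inequality (4) does not involve the inner product. For this reason, it also covers several problems that are treated separately in [1].

### 3.1. Powers of a norm as control cost

Let $V$ be a normed space, and let $\rho:V\to[0,\infty]$ measure the violation of a constraint. Put $F=\{u\in V:\rho(u)=0\}$. We assume that $F$ is nonempty and that there is $C>0$ with the following property:

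$$\text{if }\rho(u)<\infty,\text{ there is }v\in V\text{ with }u-v\in F\text{ and }\|v\|_V\leqslant C\rho(u). \tag{6}$$

**Theorem 2**
*Assume that $F\neq\emptyset$ and that (6) holds. Let $1\leqslant p<\infty$ and $m=\inf_{w\in F}\|w\|_V$. If $\gamma>Cm^{p-1}$, with the convention $m^0=1$, then the problems*

$$\inf_{u\in F}\ \tfrac1p\|u\|_V^p\qquad\text{and}\qquad\inf_{u\in V}\ \tfrac1p\|u\|_V^p+\gamma\,\rho(u)$$

*have the same optimal value and the same, possibly empty, set of solutions.*

*Proof*
If $0<\rho(u)<\infty$, then (6) gives $m\leqslant\|u\|_V+C\rho(u)$. By the convexity of $t\mapsto t^p/p$ on $[0,\infty)$,

$$\tfrac1pm^p-\tfrac1p\|u\|_V^p\ \leqslant\ m^{p-1}\left(m-\|u\|_V\right)\ \leqslant\ Cm^{p-1}\rho(u)\ <\ \gamma\,\rho(u).$$

If $\rho(u)=\infty$, the penalized objective function is infinite. So it exceeds $m^p/p$ at every point outside $F$. On $F$, the two objective functions agree and have the infimum $m^p/p$. □

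### 3.2. Example 1: Banach spaces and $L^1$-controls

Let $X$ and $U$ be Banach spaces and $V=L^q(0,T;U)$, $1\leqslant q\leqslant\infty$. Assume that (1) is well posed for controls in $V$ and that (2) holds with the norm of $V$. As in the proof of Theorem 1, the function $\rho(u)=\|x_u(T)\|_X$ satisfies (6) with $C=C_1$, the set $F$ is nonempty, and $m\leqslant C_1\|x_0\|_X$.

For $p=2$, the two problems are therefore equivalent under (3). Reflexivity, which is assumed in [1, Remark 1] to obtain solutions, is not needed for this equivalence. For $p=q=1$, the condition is $\gamma>C_1$, and we obtain [1, Theorem 5]. The cases with and without a solution need not be distinguished.

### 3.3. Example 2: Moment equations

Let $U$ be a Hilbert space, and let $\langle\cdot,\cdot\rangle$ be the inner product of $H=L^2(0,T;U)$. Let $(s_k)_k$ and $(\bar s_k)_k$ be biorthogonal sequences in $H$, that is, $\langle\bar s_j,s_k\rangle=\delta_{jk}$. For given $(y_k)_k\in l^2$, consider the constraints

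$$r_k(u):=\langle u,s_k\rangle-y_k=0,\qquad k\in\mathbb N.$$

Whenever the series $v=\sum_jr_j(u)\,\bar s_j$ converges in $H$, the control $u-v$ satisfies all these constraints. This gives (6) in the following two situations.

First, assume the Bessel condition $\|\sum_j\alpha_j\bar s_j\|_H\leqslant M\|\alpha\|_{l^2}$ for all $\alpha\in l^2$. Take $V=H$, $p=2$ and $\rho(u)=\|(r_k(u))_k\|_{l^2}$. Then (6) holds with $C=M$, and $F$ is nonempty because $\rho(0)<\infty$. Since $F$ is closed and convex, the argument after (5) shows that it has a unique element $u_\kappa$ of least norm. By Theorem 2, the penalization is exact for $\gamma>M\|u_\kappa\|_H$. This is [1, Theorem 2].

Second, take $V=L^\infty(0,T;U)$. Assume that all $\bar s_k$ lie in $V$ and that the moment equations have a solution in $V$. Let $p=1$ and $\rho(u)=\sum_k\|\bar s_k\|_V\,|r_k(u)|$. If $\rho(u)<\infty$, the series for $v$ converges absolutely in $V$, hence also in $H$, and $\|v\|_V\leqslant\rho(u)$. So (6) holds with $C=1$, and the penalization is exact for $\gamma>1$. This contains [1, Theorem 4].

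In both situations, the assumption of [1] that every $s_k$ lies in the closed span of the $\bar s_j$ is not needed.

## 4. CONCLUSION

For an exactly controllable linear system, a control that misses the target by $r$ can save at most $C_1r$ in norm compared with the best null control, and hence at most $C_1^2\|x_0\|_X\,r$ in quadratic cost. A penalty that grows faster in $r$ is therefore exact. The Hilbert space structure is used only for the existence and uniqueness of the norm-minimal control.

The argument needs a correction estimate of the form (6). It does not cover the weighted $l^\infty$-penalization in [1, Theorem 3], where exactness rests on additional regularity of the particular data.
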